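# Necessary and Sufficient Conditions on the Data for Rewriting Horn-ALCHI Atomic Queries into Navigational GQL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known procedures for rewriting ontology-mediated queries into GQL restrict the ontology and work on all data. We ask the converse question: over which data can *every* atomic query under a positive Horn-ALCHI ontology be rewritten, including PTime-hard queries whose DL automata are not stratified? Our main target is a navigational fragment of GQL, with nested repetition and correlated subqueries but without property values, lists or path modes. All such queries can be rewritten into this fragment over a class of graphs if and only if the class has bounded pathwidth. Without negation, the exact condition is that the class also excludes a ladder as a minor. For UC2RPQs, it is that the class excludes a path. The Horn restriction matters: one ALC query has no rewriting into the fragment even at bounded pathwidth.

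## 1 Introduction

An ontology-mediated query asks for facts that follow from a database together with a set of rules. Rewriting compiles the rules into the query, so that an ordinary database system can compute the answer. The graph query language GQL is an attractive target because its patterns can be repeated, which provides some recursion.

Carral, Gruson and Manière [1] translate atomic queries under positive Horn-ALCHI ontologies into *DL automata*. If the automaton is *stratified*, they rewrite it into a union of conjunctive two-way regular path queries (UC2RPQ), and hence into GQL. Some very simple ontologies are not covered.

**Example 1.** A job in a workflow is ready once it has received data and code from ready jobs:

$$\begin{aligned}
\mathtt{Data}(x,y)\wedge\mathtt{Ready}(y)&\to\mathtt{HasData}(x)\\
\mathtt{Code}(x,y)\wedge\mathtt{Ready}(y)&\to\mathtt{HasCode}(x)\\
\mathtt{HasData}(x)\wedge\mathtt{HasCode}(x)&\to\mathtt{Ready}(x)
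\end{aligned}$$

The DL automaton is not stratified, and deciding readiness is PTime-complete (cf. [2]). Now suppose that the workflow is a pipeline with two jobs $d_i,c_i$ at each stage $0\le i\le n$. Both jobs of stage $i<n$ have a $\mathtt{Data}$ link to $d_{i+1}$ and a $\mathtt{Code}$ link to $c_{i+1}$, and both jobs of stage $n$ are ready.

One would like to exploit the shape of such data by sweeping through it stage by stage. However, a repeated GQL pattern passes only one node from each iteration to the next, and a stage has two. Negation offers a way around this.

**Example 2.** In the pipeline, $d_{i+1}$ and $c_{i+1}$ are both ready or both not ready, whatever the state of stage $i+2$. Hence $d_i$ is ready if and only if $d_{i+1}$ is. A subquery can check this equivalence without knowing whether either job is ready. It needs negation, to make sure that $d_{i+1}$ cannot become ready in some other way. The equivalence relates single nodes, so a repeated pattern can carry it along the whole pipeline.

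*Contributions.* We determine the classes of graphs over which no condition on the ontology is needed. The target language NavGQL is defined in Section 2. A class *excludes* a graph if no member has it as a minor, and a *ladder* is a $2\times n$ grid.

**Theorem 1.** *Let $\mathcal C$ be a class of graphs. All positive Horn-ALCHI atomic queries can be rewritten over $\mathcal C$*

1. *into NavGQL if and only if $\mathcal C$ excludes some tree, that is, has bounded pathwidth;*
2. *into negation-free NavGQL if and only if $\mathcal C$ excludes some tree and some ladder;*
3. *into UC2RPQs if and only if $\mathcal C$ excludes some path.*

Items 1 and 2 are the main results. Item 3 is easy and is included for comparison. Section 3 gives the rewriting for item 1 and shows that the width bound is needed only for roles involved in unstratified recursion. Section 4 gives the rewriting for item 2. Section 5 proves the lower bounds, all with fixed EL queries, and shows that item 1 fails for ALC. Sections 6 and 7 discuss related and future work. The appendix completes every proof that is sketched in the text.

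## 2 Preliminaries

*Queries.* A *fact set* $\mathcal F$ is a finite set of unary (class) and binary (role) facts, with set of constants $\mathrm{dom}(\mathcal F)$. A *query* is a pair $\langle\mathcal R,\mathtt{Goal}(s)\rangle$, where $\mathcal R$ is a positive (that is, $\bot$-free) Horn-ALCHI rule set. By [1, Theorem 1], we may assume that all rules have one of the forms

$$A_1(x)\wedge\dots\wedge A_n(x)\to B(x)\quad(n\ge0),\qquad E(x,y)\wedge A(y)\to B(x),$$

where $E$ is a role or an inverse role. In an *EL query*, no inverse occurs. Let $\Sigma$ be the set of classes of the query.

*The Chase.* A *labelling* is a map $N:\mathrm{dom}(\mathcal F)\to2^\Sigma$. Labellings are compared pointwise. Let $T(N)(c)$ contain every $A\in\Sigma$ such that $A(c)$ is in $\mathcal F$, or follows from $N$ and the role facts by one rule application. We call $N$ *closed at* $c$ if $T(N)(c)\subseteq N(c)$. For a labelling of a subset $U$, *closed within $U$* is defined in the same way, using only the role facts between constants of $U$. Let $M$ be the least labelling that is closed everywhere. The query holds in $\mathcal F$ if $s\in\mathrm{dom}(\mathcal F)$ and $\mathtt{Goal}\in M(s)$.

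*Graphs.* The *graph* of $\mathcal F$ joins two distinct constants if they share a role fact. We say that $\mathcal F$ is *over* $\mathcal C$ if this graph is isomorphic to a subgraph of a member of $\mathcal C$. A *rewriting over $\mathcal C$* is a sentence that agrees with the query on all such fact sets.

A *path decomposition* is a sequence of vertex sets, called *bags*, such that every edge lies in a bag and every vertex lies in a non-empty interval of bags. A graph has *pathwidth* at most $k$ if it has such a decomposition with bags of size at most $k+1$. A class has bounded pathwidth if and only if it excludes a tree [3].

*Query Languages.* UC2RPQs are as in [1]; in particular, their regular expressions contain no class tests. The formulas and patterns of *NavGQL* are

$$\begin{aligned}
\varphi&::=\mathit{true}\mid\mathit{false}\mid A(t)\mid t=t'\mid\pi(t,t')\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists x.\varphi\mid\neg\varphi,\\
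\pi&::=\varepsilon\mid R\mid R^-\mid\mathit{any}\mid\pi\cup\pi\mid\pi\cdot\pi\mid\pi^*\mid\langle x\,\pi\,y:\varphi\rangle .
\end{aligned}$$

Patterns denote binary relations on $\mathrm{dom}(\mathcal F)$. The pattern $\mathit{any}$ follows any role fact in either direction. The pattern $\langle x\,\pi\,y:\varphi\rangle$ keeps the pairs $(x,y)$ of $\pi$ that satisfy $\varphi$, where $\varphi$ may have further free variables. It models `((x) π (y) WHERE φ)`, with $\varphi$ built from `EXISTS` subqueries. Quantifiers range over $\mathrm{dom}(\mathcal F)$, and atoms that mention a constant outside it are false. *Negation-free* formulas contain no $\neg$, and so no inequalities.

We let repetition be nested, as in the formal models of GQL [4,5] used by [1]. We also let conditions inside patterns be correlated subqueries. All our results concern this calculus. It has no property values, lists, path modes or order on nodes.

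Let FO(TC) be first-order logic with an operator for the reflexive transitive closure of a definable *binary* relation, with parameters allowed.

**Remark 1.** We use three routine facts, none of which introduces negation.

1. When constructing rewritings, we may assume that $\mathcal F$ is connected and contains $s$. Indeed, the query depends only on the component of $s$, so we can add the conjunct $\varepsilon(s,s)$ and relativise quantifiers to $\mathit{any}^*(s,x)$. On connected data, $\langle x\,\mathit{any}^*\,y:\theta\rangle^*$ is the reflexive transitive closure of $\theta$.
2. For a fixed finite set $K$, reachability in a definable graph on $\mathrm{dom}(\mathcal F)\times K$ is then definable. This is Kleene's theorem, applied to the $K\times K$ matrix of edge relations. It holds in FO(TC) as well.
3. Over finitely many roles, NavGQL translates into FO(TC), and hence into monadic second-order logic (MSO). Its data complexity is in NL.

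## 3 From Path Decompositions to NavGQL Queries

Fix a query and a number $k$, and let $m=4(k+1)$. In this section, $G$ is the graph on $\mathrm{dom}(\mathcal F)$ formed by the facts whose role occurs in $\mathcal R$.

### 3.1 Approximating the Chase under Assumptions

Example 2 considers every possible state of a few constants. We first make this precise.

**Definition 1.** An *assumption* $\alpha$ is a partial map from $\mathrm{dom}(\mathcal F)$ to $2^\Sigma$. The constants in its domain are *frozen*. Let $M_\alpha$ be the least labelling that agrees with $\alpha$ and is closed at every unfrozen constant. An *extension* of $\alpha$ to a set $Z$ is an assumption with domain $\mathrm{dom}(\alpha)\cup Z$ that agrees with $\alpha$. The *true* extension is the one that agrees with $M_\alpha$.

**Lemma 1.**

1. *If $\gamma$ is a true extension of $\alpha$, then $M_\gamma=M_\alpha$.*
2. *If $\gamma$ and $\gamma'$ have the same domain and $\gamma\subseteq\gamma'$ pointwise, then $M_\gamma\subseteq M_{\gamma'}$.*
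3. *Let $U$ be a set of unfrozen constants whose neighbours outside $U$ are frozen. If $N$ agrees with $\alpha$ on these neighbours and is closed at every constant of $U$, then $M_\alpha\subseteq N$ on $U$.*

*Proof.* (1) Minimality gives $M_\gamma\subseteq M_\alpha$. At a newly frozen $c$, we then have $T(M_\gamma)(c)\subseteq T(M_\alpha)(c)\subseteq M_\alpha(c)=M_\gamma(c)$. So $M_\gamma$ is closed there, and $M_\alpha\subseteq M_\gamma$.

(2) Both labellings arise by iterating the monotone operator $T$ on the unfrozen constants.

(3) The labelling that equals $N$ on $U$ and $M_\alpha$ elsewhere is closed at all unfrozen constants. ∎

The next definition is the whole rewriting. It does not refer to a path decomposition.

**Definition 2.** Let $N^0_\alpha$ agree with $\alpha$ and be empty elsewhere. Given the labellings $N^\ell_\beta$ for all assumptions $\beta$, we define the following.

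- A constant $c$ is *$\ell$-certified* for $\alpha$ if it is frozen, or if $N^\ell_\alpha$ is closed at every constant in the component of $c$ in $G-\mathrm{dom}(\alpha)$.
- Constants $c,d$ are *$\ell$-twins* for $\alpha$ if there is a set $Z$ with $|Z|\le m$ such that, for every extension $\gamma$ of $\alpha$ to $Z$, both are $\ell$-certified for $\gamma$ and $N^\ell_\gamma(c)=N^\ell_\gamma(d)$. Let $\approx^\ell_\alpha$ be the reflexive transitive closure of this relation.
- An extension $\gamma$ of $\alpha$ to $Z$ is *$\ell$-plausible* if
  - (P1) $N^\ell_\gamma$ is closed at every constant of $Z\setminus\mathrm{dom}(\alpha)$, and
  - (P2) $\gamma(c)=\gamma(d)$ for all $c,d\in Z$ with $c\approx^\ell_\alpha d$.

Finally, with $\gamma$ ranging over the $\ell$-plausible extensions of $\alpha$ to $Z$, let

$$N^{\ell+1}_\alpha(c)=\bigcup_{|Z|\le m}\ \bigcap_{\gamma}N^\ell_\gamma(c).$$

**Lemma 2.** *On every fact set, $N^\ell_\alpha$ agrees with $\alpha$, and $N^\ell_\alpha\subseteq N^{\ell+1}_\alpha\subseteq M_\alpha$.*

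*Proof.* Assume that $N^\ell_\beta$ agrees with $\beta$ and is contained in $M_\beta$, for all $\beta$. This holds for $\ell=0$.

By Lemma 1(3), $N^\ell_\beta(c)=M_\beta(c)$ whenever $c$ is $\ell$-certified for $\beta$. Taking the true extension in the definition of twins and using Lemma 1(1), we see that $c\approx^\ell_\alpha d$ implies $M_\alpha(c)=M_\alpha(d)$. So every true extension $\gamma$ satisfies (P2). It also satisfies (P1), because $T(N^\ell_\gamma)(c)\subseteq T(M_\alpha)(c)\subseteq\gamma(c)$ for $c\in Z\setminus\mathrm{dom}(\alpha)$.

Every intersection in Definition 2 therefore has a term contained in $M_\alpha(c)$. If $c$ is frozen, all terms equal $\alpha(c)$. The choice $Z=\emptyset$ contributes $N^\ell_\alpha(c)$. ∎

**Lemma 3.** *There is a number $\ell$, computable from $k$ and $|\Sigma|$, such that $N^\ell_\emptyset=M$ whenever $G$ has pathwidth at most $k$.*

*Proof (Sketch).* We give each interval of a path decomposition a type in a finite semigroup and use induction on a factorisation tree of bounded height. Condition (P1) joins two intervals. In a long sequence of intervals with the same idempotent type, corresponding constants on consecutive inner boundaries are twins. Condition (P2) then forces all inner boundaries to carry the same labels, and the first and last intervals force these labels to include the true ones. See Appendix A. ∎

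**Theorem 2.** *From a query and a number $k$, one can compute a NavGQL sentence that implies the query on all fact sets and agrees with it on those of pathwidth at most $k$.*

*Proof.* Describe an assumption by variables $z_1,\dots,z_p$ and fixed sets $X_1,\dots,X_p\subseteq\Sigma$. If several variables denote the same constant, the first one counts. By induction on $\ell$, for each $A$ and each such list of sets, a formula in $x,z_1,\dots,z_p$ expresses $A\in N^\ell_\alpha(x)$. Indeed, choosing $Z$ takes at most $m$ existential quantifiers, and ranging over its extensions is a finite conjunction. Closedness is first-order in the formulas of the previous level. Components and $\approx^\ell_\alpha$ are transitive closures with parameters. Now apply Lemmas 2 and 3 and Remark 1. ∎

### 3.2 Combining Pathwidth with Stratification

Draw an arc from the head class of each rule to each of its body classes. Apart from the accepting state, this is the transition graph of the DL automaton. Call a strongly connected component $K$ *branching* if some rule has its head class and two distinct body classes in $K$. A role is *internal* to $K$ if it occurs in a rule whose two classes lie in $K$.

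**Corollary 1.** *For every query and every $k$, some NavGQL sentence agrees with the query on all fact sets in which, for each branching component, the facts over its internal roles form a graph of pathwidth at most $k$.*

*Proof.* We define the entailed facts one component $K$ at a time, after all components on which $K$ depends. If $K$ is not branching, each rule with head in $K$ has at most one body class in $K$, and Remark 1(2) applies.

If $K$ is branching, regard as input the entailed facts of earlier components and their immediate consequences under role rules with head in $K$. These facts are already definable. The remaining rules with head in $K$ use only internal roles. Apply the construction of Theorem 2 to these rules, and replace its class atoms by the definitions of the input. ∎

Stratification forbids cycles that contain both a role transition and a multi-ary transition. So in a stratified automaton no branching component has an internal role, and the hypothesis of Corollary 1 holds on all data. The corollary thus extends the GQL-rewritability of stratified queries from [1], although it does not produce a UC2RPQ.

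## 4 From Block Decompositions to Negation-Free Queries

Without negation, a repeated pattern can still summarise a part of the data that is attached to the rest at one constant. The summaries are Horn clauses.

A *clause* has the form $X\to A$ with $X\subseteq\Sigma$ and $A\in\Sigma$. It is a *fact* if $X=\emptyset$, and we read sets of classes as sets of facts. A *theory* $\Theta$ assigns a set of clauses to each constant. A labelling satisfies $\Theta$ if each label satisfies the clauses at its constant. We write $\Theta+\Gamma(c)$ for the result of adding the clauses $\Gamma$ at $c$.

**Definition 3.** Let $P_0(\Theta)$ extend $\Theta$ with the facts that follow from its facts by one application of $T$ or of a clause of $\Theta$. Given $P_\ell$, let $Q_\ell=P_\ell\circ P_\ell\circ P_\ell$. There is a *step* from $(c,\Gamma)$ to $(d,\Delta)$ if, for every $X\to A$ in $\Delta$, the theory $Q_\ell(\Theta+\Gamma(c)+X(d))$ has the fact $A$ at $d$. Let $\Theta^+$ extend $\Theta$ with $\Gamma(c)$ for every pair $(c,\Gamma)$ reachable from a pair with empty second component. We set $P_{\ell+1}(\Theta)=Q_\ell(\Theta^+)$.

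**Theorem 3.** *If $\mathcal C$ excludes a tree and a ladder, then every query has a negation-free NavGQL rewriting over $\mathcal C$.*

*Proof (Sketch).* The operators $P_\ell$ are sound and definable without negation. One more level suffices to add a vertex, to attach any number of pieces at one vertex each, or to join pieces in a chain of cut vertices. A bounded number of rounds of these operations builds every graph in $\mathcal C$. See Appendix B. ∎

## 5 From Unavoidable Minors to Inexpressibility

We now show that none of the conditions in Theorem 1 can be relaxed. We choose all data to avoid the constants, other than $s$, of the supposed rewriting.

**Proposition 1.** *All queries have UC2RPQ rewritings over $\mathcal C$ if and only if $\mathcal C$ excludes a path.*

*Proof.* Suppose that no member of $\mathcal C$ has a path with $k$ vertices. A fact first derived in round $t$ of iterating $T$ ends a sequence of $t$ distinct facts in which consecutive facts are at equal or adjacent constants. The sequence visits each constant at most $|\Sigma|$ times. It lies in a depth-first search tree with fewer than $k$ levels. Its visits to the root split it into at most $|\Sigma|+1$ parts, each inside one subtree. Induction gives $t<(|\Sigma|+1)^k$. Unfolding that many rounds yields a union of conjunctive queries.

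Conversely, take the rules $A(x)\wedge B(x)\to C(x)$ and $R(x,y)\wedge C(y)\to A(x)$ with goal $C(s)$, as in [1, Section 7]. Consider a long $R$-path from $s$, with $B$ everywhere and $A$ at its end. The query holds, and it fails once any $B$-fact is removed. A match of a fixed UC2RPQ uses boundedly many class facts, so it survives one such removal. ∎

**Theorem 4.** *There is an EL query that has no NavGQL rewriting over any class of unbounded pathwidth.*

*Proof (Sketch).* Ten Cate and Segoufin [6] give a regular tree language that is not definable in FO(TC). An EL query recognises it on subdivided trees. The class dictates the lengths of the subdivided edges, and a Ramsey argument removes any help that these lengths could give. See Appendix C.1. ∎

**Theorem 5.** *There is an EL query that has no negation-free NavGQL rewriting over any class that excludes no ladder.*

*Proof (Sketch).* We place a circuit of conjunctions on a subdivided ladder. Every negation-free sentence that accepts a long such circuit also accepts a fact set on three constants where the query fails. See Appendices C.2 and C.3. ∎

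Theorems 2–5 and Proposition 1 together give Theorem 1. One might suspect that Theorem 2 holds for every MSO query. It does not.

**Theorem 6.** *There is an atomic query under an ALC ontology that has no NavGQL rewriting over the graphs of pathwidth at most 35.*

*Proof (Sketch).* The ontology detects unsolvable systems of linear equations modulo 2. We use a system that transports one bit in three shares, such that no single constant determines the bit. See Appendix C.4. ∎

## 6 Related Work

Earlier rewritings into navigational languages restrict the ontology. They cover linear EL [7], quasi-linear ELH [8], a stratified fragment of ELI [9], DL-Lite with navigational queries [10], and stratified DL automata [1]. They are correct on all data, so the queries they handle are in NL. Theorems 2 and 3 apply to all positive Horn-ALCHI queries and restrict the data instead.

The closest result involving pathwidth is due to Lutz and Sabellek [2], following Dalmau [11]. An ELI query is rewritable into linear Datalog exactly when it has witnesses of bounded pathwidth. These programs keep a whole bag in a recursive predicate, and no fixed arity suffices [2]. Recursion in a GQL pattern carries one node. In general this is a real loss, both for transitive closure logic [12] and for Core GQL [13]. Theorem 2 shows that, on data of bounded pathwidth, nesting and negation make up for it. Theorems 5 and 6 show that this fails without negation or without the Horn property.

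The form of Theorem 1 follows Elberfeld, Grohe and Tantau [14], who show that FO and MSO coincide on a subgraph-closed class exactly when it has bounded treedepth. The positive half of Proposition 1 is folklore of that kind.

Several of our tools are borrowed. Factorisation forests were applied to path decompositions by Bojańczyk and Pilipczuk [15], and by Bojańczyk [16] to study first-order logic with connectivity predicates. Lemma 1(1) is a form of Bekić's principle, and the summaries of Section 4 follow Shepherdson's treatment of two-way automata. The difficult part of Theorem 4 is the separation in [6]. Lemma 9 is in the spirit of Grädel's games for transitive closure [17], and Theorem 6 adapts the parity construction of Cai, Fürer and Immerman [18].

## 7 Conclusions and Future Work

For three target languages, we have characterised the classes of graphs over which all positive Horn-ALCHI atomic queries can be rewritten. For NavGQL, bounded pathwidth is enough and bounded treewidth is not. Negation enlarges the range of admissible data, although the queries themselves are monotone.

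Theorem 2 is a result about expressive power. Our bound on the nesting depth of the rewriting is doubly exponential in $k|\Sigma|$, and we do not know the optimal bound. We also do not know whether the theorem holds when conditions inside patterns cannot mention outer variables. Finally, our lower bounds do not cover the features of GQL outside NavGQL, such as lists and comparisons of property values.

## A Proofs of Section 3

We prove Lemma 3. Fix a path decomposition $B_0,\dots,B_n$ of $G$ with $n\ge1$ and non-empty bags of size at most $k+1$. Enumerate each $B_i$ as a tuple $\vec b_i$ of length $k+1$, with repetitions if necessary. For $i<j$, let

$$V[i,j]=B_i\cup\dots\cup B_j,\qquad I[i,j]=V[i,j]\setminus(B_i\cup B_j).$$

A constant of $I[i,j]$ occurs only in bags strictly between $i$ and $j$. In particular, its neighbours lie in $V[i,j]$.

An assumption *frames* $[i,j]$ if it freezes $B_i\cup B_j$ and no constant of $I[i,j]$. Suppose that $\alpha$ frames an interval containing $[i,j]$, and that we extend it by bags whose indices are not strictly between $i$ and $j$. The extension then frames $[i,j]$, provided that it freezes $B_i\cup B_j$.

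The interval $[i,j]$ is *$\ell$-solved* if $N^\ell_\alpha=M_\alpha$ on $V[i,j]$ for every $\alpha$ that frames it. Each interval $[i,i+1]$ is $0$-solved. By Lemma 2, $\ell$-solved intervals are $(\ell+1)$-solved. The *pieces* of a sequence $i_0<\dots<i_r$ are the intervals $[i_{t-1},i_t]$.

**Lemma 4.** *If $r\le3$ and all pieces are $\ell$-solved, then $[i_0,i_r]$ is $(\ell+1)$-solved.*

*Proof.* Let $\alpha$ frame $[i_0,i_r]$, and let $\gamma$ be an $\ell$-plausible extension to $Z=B_{i_0}\cup B_{i_1}\cup\dots\cup B_{i_r}$. This is a union of at most four bags, so $|Z|\le m$. Since $\gamma$ frames every piece, $N^\ell_\gamma=M_\gamma$ on $V[i_0,i_r]$. Hence $N^\ell_\gamma$ is closed at the constants of $I[i_0,i_r]\setminus Z$. By (P1), it is also closed at those of $I[i_0,i_r]\cap Z$. Lemma 1(3) gives $M_\alpha\subseteq N^\ell_\gamma$ on $V[i_0,i_r]$. As $\gamma$ was arbitrary, $M_\alpha\subseteq N^{\ell+1}_\alpha$ there. Lemma 2 gives equality. ∎

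We next define types. A *solution* of $[i,j]$ gives each constant of $V[i,j]$ a label in $2^\Sigma$ and one of the marks *left*, *right* and *free*, such that:

- the constants marked left lie in $B_i$, and those marked right lie in $B_j$;
- the labelling is closed within $V[i,j]$ at every free constant.

Its *trace* at $h$ is the tuple of labels and marks along $\vec b_h$. The *type* $\rho[i,j]$ is the set of pairs formed by the traces at $i$ and at $j$ of a solution. Types belong to the finite semigroup $S$ of binary relations on the $(3\cdot2^{|\Sigma|})^{k+1}$ possible traces.

**Lemma 5.** *For $i<j<h$, the solutions of $[i,h]$ are exactly the unions of a solution of $[i,j]$ and a solution of $[j,h]$ with the same trace at $j$. Hence $\rho[i,h]$ is the composition of $\rho[i,j]$ and $\rho[j,h]$.*

*Proof.* We have $V[i,j]\cap V[j,h]=B_j$, and every edge within $V[i,h]$ lies within one of these two sets. A rule application uses at most one role fact, so the closure conditions correspond.

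A constant of $B_i$ that lies in $V[j,h]$ belongs to $B_j$, so restrictions obey the condition on left marks. Conversely, a constant marked left in the second solution lies in $B_j$. It is therefore marked left in the first solution, and so lies in $B_i$. Right marks are symmetric. ∎

For the next two lemmas, let $r\ge3$, and let all pieces of $i_0<\dots<i_r$ have the same idempotent type $e$.

Given an assumption $\alpha$ that frames $[i_0,i_r]$, let $\mu$ mark $B_{i_0}$ left, $B_{i_r}\setminus B_{i_0}$ right, and $I[i_0,i_r]$ free. Then $(M_\alpha,\mu)$ is a solution of $[i_0,i_r]$. Write $y_t$ for its trace at $i_t$, and let

$$Y=\{y\mid(y_0,y)\in e\text{ and }(y,y_r)\in e\}.$$

**Lemma 6.** *We have $y_1=\dots=y_{r-1}$. The labels of this trace are componentwise contained in those of every $y\in Y$.*

*Proof.* Let $0<t<r$. Both $[i_0,i_t]$ and $[i_t,i_r]$ have type $e$. By Lemma 5, $Y$ is the set of traces at $i_t$ of the solutions of $[i_0,i_r]$ with outer traces $y_0$ and $y_r$. In particular, $y_t\in Y$.

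Every such solution has marking $\mu$, since the constants of $I[i_0,i_r]$ must be free. Its labelling contains $M_\alpha$ by Lemma 1(3). So all traces in $Y$ have the same marks, and $y_t$ has the least labels among them. This describes $y_t$ independently of $t$. ∎

**Lemma 7.** *If all pieces are $\ell$-solved, then $[i_0,i_r]$ is $(\ell+2)$-solved.*

*Proof.* Let $\alpha$ frame $[i_0,i_r]$.

*Twins.* Let $1\le t\le r-2$, and let $\gamma$ be any extension of $\alpha$ to $B_{i_{t-1}}\cup B_{i_{t+2}}$. It frames $[i_{t-1},i_{t+2}]$, which is $(\ell+1)$-solved by Lemma 4. So $N^{\ell+1}_\gamma=M_\gamma$ on $V[i_{t-1},i_{t+2}]$. All constants of this set are $(\ell+1)$-certified for $\gamma$, because the component of an unfrozen one stays inside $I[i_{t-1},i_{t+2}]$.

Lemma 6, applied to these three pieces and to $\gamma$, gives $M_\gamma(\vec b_{i_t})=M_\gamma(\vec b_{i_{t+1}})$. So corresponding entries of these two tuples are $(\ell+1)$-twins for $\alpha$. It follows that corresponding entries of all the *inner* tuples $\vec b_{i_1},\dots,\vec b_{i_{r-1}}$ are related by $\approx^{\ell+1}_\alpha$.

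*Evaluation.* Let $c\in V[i_{t-1},i_t]$, where now $1\le t\le r$. Put

$$Z=B_{i_1}\cup B_{i_{t-1}}\cup B_{i_t}\cup B_{i_{r-1}},$$

and let $\gamma$ be an $(\ell+1)$-plausible extension of $\alpha$ to $Z$. It frames the first, the $t$-th and the last piece, so $N^{\ell+1}_\gamma=M_\gamma$ on these pieces. By (P2), it assigns one tuple of labels $\vec X$ to all the inner tuples chosen for $Z$.

The restriction of $(M_\gamma,\mu)$ to the first piece is a solution. The marks are those of the restriction of $(M_\alpha,\mu)$. Closedness holds on $I[i_0,i_1]$ by the definition of $M_\gamma$, and at the free constants of $B_{i_1}$ by (P1). Likewise, the restriction to the last piece is a solution.

These two solutions have traces $y_0$ at $i_0$ and $y_r$ at $i_r$. Their traces at $i_1$ and $i_{r-1}$ both have labels $\vec X$, and they have the same marks by Lemma 6. This common trace therefore belongs to $Y$. By Lemma 6 again, $\vec X$ contains the labels that $M_\alpha$ gives to each inner tuple.

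Thus $\gamma$ pointwise contains the true extension of $\alpha$ to $Z$. Lemma 1(1,2) gives $M_\alpha(c)\subseteq M_\gamma(c)=N^{\ell+1}_\gamma(c)$. As $\gamma$ was arbitrary, $M_\alpha(c)\subseteq N^{\ell+2}_\alpha(c)$, and Lemma 2 gives equality. ∎

*Proof of Lemma 3.* Simon's theorem [19] states that every non-empty word over a finite semigroup $S$ has a factorisation tree of height at most $9|S|$ with the following property. The leaves are the letters, and each inner node either has two children or has children that all evaluate to the same idempotent.

Apply it to the word $\rho[0,1]\cdots\rho[n-1,n]$. By Lemmas 4, 5 and 7, a node of height $h$ spans a $2h$-solved interval. So $[0,n]$ is $\ell$-solved for $\ell=18|S|$.

Let $\gamma$ be an $\ell$-plausible extension of the empty assumption to $B_0\cup B_n$. Then $N^\ell_\gamma=M_\gamma$, and by (P1) this labelling is closed everywhere. It therefore contains $M$. With Lemma 2, we obtain $N^{\ell+1}_\emptyset=M$. ∎

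## B Proofs of Section 4

Induction on $\ell$ gives three properties of Definition 3.

- The operator $P_\ell$ is monotone, and $\Theta\subseteq P_\ell(\Theta)\subseteq P_{\ell+1}(\Theta)$.
- An everywhere closed labelling that satisfies $\Theta$ also satisfies $P_\ell(\Theta)$. Indeed, if it satisfies $\Gamma$ at $c$ and there is a step to $(d,\Delta)$, then it satisfies $\Delta$ at $d$.
- If $\Theta$ is defined by negation-free formulas with parameters, one for each clause, then so is $P_\ell(\Theta)$. Adding a clause at $z$ adds a disjunct $x=z$, and reachability is covered by Remark 1(2).

It remains to find an $\ell$ such that $P_\ell(\emptyset)$ contains the facts of $M$ for all data over $\mathcal C$.

For a set $U$ of constants, let $M_U(\Theta)$ be the least labelling of $U$ that is closed within $U$ and satisfies $\Theta$ on $U$. Call $U$ *$\ell$-easy* if $P_\ell(\Theta)$ contains the facts of $M_U(\Theta)$ for every $\Theta$. For a given $\Theta$, the *summary* of $U$ at $c\in U$ is the set of clauses $X\to A$ with $A\in M_U(\Theta+X(c))(c)$.

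*Gluing.* We say that $U=W\cup U_1\cup\dots\cup U_p$ is obtained by *attaching* the sets $U_j$ to $W$ if:

- each $U_j$ meets $W$ in a single constant $c_j$;
- the sets $U_j\setminus W$ are pairwise disjoint;
- every edge within $U$ lies within $W$ or within some $U_j$.

Add the summary of each $U_j$ at $c_j$ to $\Theta$, obtaining $\Theta'$, and let $N=M_W(\Theta')$. Let $X_j=N(c_j)$ and $N_j=M_{U_j}(\Theta+X_j(c_j))$. Since $X_j$ satisfies the summary, $N_j(c_j)=X_j$. So $N$ and the $N_j$ combine into a labelling that is closed within $U$ and satisfies $\Theta$. Therefore

$$M_U(\Theta)\subseteq N\text{ on }W,\qquad M_U(\Theta)\subseteq N_j\text{ on }U_j.\tag{$*$}$$

**Lemma 8.** *A set $U$ is $(\ell+1)$-easy in each of the following cases.*

1. *$U\setminus\{v\}$ is $\ell$-easy for some $v\in U$.*
2. *$U$ is obtained by attaching $\ell$-easy sets to an $\ell$-easy set.*
3. *$U$ is the union of $\ell$-easy sets $U_1,\dots,U_r$, where $U_i\cap U_{i+1}=\{c_i\}$, non-consecutive sets are disjoint, and every edge within $U$ lies within some $U_i$.*

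*Proof.* Fix $\Theta$.

(1) Let $X_0=\emptyset$, and let $X_{t+1}$ be the set of facts at $v$ in $Q_\ell(\Theta+X_t(v))$. These sets increase to a limit $X$, and $(v,X)$ is reachable. Let $\Theta'=\Theta+X(v)$. Define $N$ to be $X$ at $v$ and $M_{U\setminus\{v\}}(P_0(\Theta'))$ elsewhere. Its facts lie in $P_\ell(P_0(\Theta'))$.

Away from $v$, the labelling $N$ is closed within $U$, because $P_0(\Theta')$ contains the immediate consequences of $X$ at $v$. Every fact at $v$ that follows from $N$ by $T$ or by a clause of $\Theta$ lies in $Q_\ell(\Theta')$, and hence in $X$. Thus $M_U(\Theta)\subseteq N\subseteq Q_\ell(\Theta')\subseteq P_{\ell+1}(\Theta)$.

(2) Since $U_j$ is $\ell$-easy, its summary is reachable in one step from $(c_j,\emptyset)$. So $\Theta^+$ contains all the summaries. One application of $P_\ell$ to $\Theta^+$ derives $N$, and a second derives all the $N_j$. Conclude by $(*)$.

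(3) For $i<r$, let $\Gamma_i$ be the summary of $U_1\cup\dots\cup U_i$ at $c_i$. The pair $(c_1,\Gamma_1)$ is reachable as in (2). There is a step from $(c_i,\Gamma_i)$ to $(c_{i+1},\Gamma_{i+1})$. To see this, apply $(*)$ with $W=U_{i+1}$, the attached set $U_1\cup\dots\cup U_i$ and the theories $\Theta+X(c_{i+1})$. The added facts do not affect $\Gamma_i$, since $c_{i+1}$ lies outside the attached set.

So $\Theta^+$ contains the summaries of all prefixes and, symmetrically, of all suffixes. Now apply $(*)$ with $W=U_i$, attaching the prefix before it and the suffix after it. ∎

*Proof of Theorem 3.* Let $k$ bound the pathwidth of $\mathcal C$. By [20, Theorem 1], excluding a ladder yields a number $d_0$ with the following property. Every graph in $\mathcal C$ has a vertex colouring with at most $d_0$ colours in which every connected subgraph without a cut vertex has a colour that occurs exactly once. The graph of $\mathcal F$ inherits such a colouring.

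We show by induction on $d+j$ that a set $U$ is $3(d+j)$-easy if it uses at most $d$ colours and has a path decomposition with bags of size at most $j$. If $d=0$ or $j=0$, then $U$ is empty. Otherwise, put $\ell=3(d+j)-3$. Since $M_U$ is computed separately on each component, we may assume that $U$ is connected and that all bags are non-empty.

A *block* is a maximal connected subgraph without a cut vertex. Removing a uniquely coloured vertex from a block of $U$ leaves at most $d-1$ colours. By induction and Lemma 8(1), all blocks are $(\ell+1)$-easy.

Take a simple path from the first bag to the last; it meets every bag. The blocks that contain its edges form a chain as in Lemma 8(3), so their union $W$ is $(\ell+2)$-easy. If the path is a single vertex, let $W$ consist of that vertex.

Each component of $U\setminus W$ has exactly one neighbour in $W$. Two neighbours would give a cycle that leaves $W$ and shares an edge with a block inside $W$, contradicting the maximality of that block. Each component also has a decomposition with bags of size at most $j-1$, so it is $\ell$-easy. Together with its neighbour it is $(\ell+1)$-easy. By Lemma 8(2), $U$ is $(\ell+3)$-easy.

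The rewriting states that $\mathtt{Goal}$ is a fact at $s$ in $P_{3(d_0+k+1)}(\emptyset)$. ∎

## C Proofs of Section 5

By Remark 1(3), we treat rewritings as FO(TC) sentences. We also use the standard fact that a graph with a minor of maximum degree three contains a subdivision of that minor.

### C.1 Proof of Theorem 4

By [6], some regular language $L$ of finite labelled binary trees is not definable in FO(TC) over the labels and the two child relations. We may assume that each label records which children are present. Take a bottom-up automaton for $L$. For its states $q$ and for $i\in\{0,1\}$, use the rules

$$R_i(x,y)\wedge S_q(y)\to S^i_q(x),\qquad W(x,y)\wedge S_q(y)\to S_q(x).$$

For each transition from $(q_0,q_1)$ to $q$ on label $a$, add $L_a(x)\wedge S^0_{q_0}(x)\wedge S^1_{q_1}(x)\to S_q(x)$, omitting the atoms for missing children. Add $S_q(x)\to\mathtt{Goal}(x)$ for each accepting state $q$.

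A *stretching* of a tree $t$ has root $s$ and the class $L_a$ at each node labelled $a$. It replaces the edge to each $i$-th child by a directed path labelled $R_iW\cdots W$. The query holds in a stretching of $t$ if and only if $t\in L$. Suppose that $\varphi$ is a rewriting over a class $\mathcal C$ of unbounded pathwidth.

*Equivalent lengths.* View a stretching as a tree whose nodes carry their class and their incoming role. As $\varphi$ is expressible in MSO, a deterministic bottom-up automaton evaluates it on these trees [21]. A path of length $\lambda\ge2$ has $\lambda-2$ inner nodes with incoming role $W$, and each applies the same function $f$ to the state. Choose $p\ge2$ with $f^{p-2}=f^{2p-2}$. Then $\varphi$ has the same value on all stretchings of $t$ whose path lengths are positive multiples of $p$.

*Such a stretching exists over $\mathcal C$.* Colour a complete binary tree with $h_1+\dots+h_p$ levels using $p$ colours. For some $i$, it contains a copy of the complete binary tree with $h_i$ levels in colour $i$, where the two children of a node of the copy lie in different subtrees below that node.

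This is trivial if some $h_i$ is zero. Otherwise, let the root have colour $i$, and apply induction to both subtrees with $h_i-1$ in place of $h_i$. Either one subtree gives a full copy in another colour, or the root joins two copies in colour $i$.

By [3], members of $\mathcal C$ contain subdivisions of all complete binary trees. Colour the original nodes of such a subdivision by their depth in it modulo $p$. A sufficiently large monochromatic copy yields the required stretching of $t$.

*Contradiction.* It follows that $t\in L$ if and only if $\varphi$ holds in the stretching of $t$ whose paths all have length $p$. The constants of this stretching are pairs $(v,j)$, where $v$ is a node of $t$ and $0\le j<p$, with $j=0$ at the root. Once the second components are fixed, its atomic relations are first-order definable in $t$. By induction, every FO(TC) formula translates into one over $t$ for each choice of second components of its free variables. Quantifiers become finite disjunctions of quantifiers, and closures are handled by Remark 1(2). So $L$ is definable in FO(TC), a contradiction. ∎

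### C.2 A Transfer Lemma

Let $\mathcal F$ and $\mathcal H$ be fact sets. Give each constant of $\mathcal F$ an integer *position*, and let the *distance* of two constants be the absolute difference of their positions. Assume that role facts join constants at distance at most 3.

Let $\Lambda$ be a non-empty set of maps $\mathrm{dom}(\mathcal F)\to\mathrm{dom}(\mathcal H)$ that preserve role facts. We call $\Lambda$ *mixing* if, for all $g,h\in\Lambda$ and all $c,d$ at distance at least 3, some $f\in\Lambda$ has $f(c)=g(c)$ and $f(d)=h(d)$.

Tuples $\vec a$ and $\vec b$ are *$\delta$-compatible* if there are maps $g_i\in\Lambda$ with $g_i(a_i)=b_i$, such that $g_i=g_j$ whenever $a_i$ and $a_j$ are at distance at most $\delta$.

**Lemma 9.** *Let $\psi$ be an FO(TC) formula without classes or constants. There is a number $\delta$, depending only on $\psi$, with the following property. If $\Lambda$ is mixing and $\vec a,\vec b$ are $\delta$-compatible, then $\mathcal F\models\psi(\vec a)$ implies $\mathcal H\models\psi(\vec b)$, provided that*

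1. *$\psi$ is negation-free, or*
2. *$\mathcal F$ and $\mathcal H$ have the same constants and role facts, and $\Lambda$ is a group of position-preserving permutations.*

*Proof.* We use induction on $\psi$. For atoms, take $\delta=3$. For $\wedge$ and $\vee$, take the maximum. In case 2, compatibility is symmetric, which handles negation.

Let $\delta'$ work for $\theta$. For $\exists x.\theta$, take $\delta=2\delta'$. If the witness is within distance $\delta'$ of some $a_i$, map it by $g_i$; this does not depend on $i$. Otherwise, map it by any member of $\Lambda$.

For the closure of $\theta$, take $\delta=4\delta'+3$. Let $c_0,\dots,c_r$ be a sequence of $\theta$-steps whose endpoints and parameters are in $\vec a$. Call a constant $c$ *near* if it is within distance $\delta'$ of some $a_i$, and in that case map it by $g_c:=g_i$. Both endpoints are near and receive the required images. Let $c_p,c_q$ be near constants with no near constant between them in the sequence.

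- If $g_{c_p}=g_{c_q}$, use this map for all constants in between.
- Otherwise, if some step between them covers a distance greater than $\delta'$, use $g_{c_p}$ before that step and $g_{c_q}$ after it.
- In the remaining case, $c_p$ and $c_q$ are at distance greater than $2\delta'+3$, and each step covers at most $\delta'$. So $q-p\ge3$, and $c_{p+1},c_{q-1}$ are at distance at least 3. Choose $f\in\Lambda$ that agrees with $g_{c_p}$ on $c_{p+1}$ and with $g_{c_q}$ on $c_{q-1}$. Use $g_{c_p}$ for the first step, $g_{c_q}$ for the last step, and $f$ for the others.

In all cases, each tuple $(\vec a,c_t,c_{t+1})$ is $\delta'$-compatible with its image. By induction, the images form a sequence of $\theta$-steps in $\mathcal H$. ∎

### C.3 Proof of Theorem 5

*The query.* We use three sorts of nodes: wires ($\mathsf w$), buffers ($\mathsf b$) and gates ($\mathsf g$). The goal is $\mathtt{On}_{\mathsf w}(s)$. For all sorts $\sigma,\tau$ with $\sigma\ne\mathsf g$, the rules are

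$$\begin{aligned}
R_{\sigma\tau}(x,y)\wedge\mathtt{On}_\tau(y)&\to\mathtt{On}_\sigma(x),\\
R_{\mathsf g\tau}(x,y)\wedge\mathtt{On}_\tau(y)&\to\mathtt{In}_\tau(x),\\
\mathtt{In}_{\mathsf w}(x)\wedge\mathtt{In}_{\mathsf b}(x)&\to\mathtt{On}_{\mathsf g}(x).
\end{aligned}$$

*The circuit.* If $\mathcal C$ excludes no ladder, its members contain subdivisions of all ladders. By discarding rungs, we obtain two rails joined by rungs $1,\dots,n$ from left to right. We can ensure that each rail has a vertex between any two consecutive rungs, and at least two vertices beyond each outer rung.

The end of rung $i$ on rail $i\bmod2$ is *gate $i$*. Its two neighbours on the rail are buffers. All other nodes are wires. The right ends of the rails are the two *sources*, and $s$ is one of the left ends.

Every rail node other than a source *reads* its right neighbour. Every node of a rung, starting from the gate, reads the next node towards the other end. So a gate reads one wire and one buffer, and every other non-source reads one node.

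Let $\mathcal F$ contain $R_{\sigma\tau}(c,d)$ whenever a node $c$ of sort $\sigma$ reads a node $d$ of sort $\tau$, and let it contain $\mathtt{On}_{\mathsf w}$ at both sources. The circuit is acyclic, so the query holds in $\mathcal F$.

*The small fact set.* A *valuation* is a set $V$ of nodes that contains every non-source whose inputs are all in $V$, and that contains a buffer only if it contains its input. Define $g_V$ as follows.

- A wire goes to 1 if it is in $V$, and to 0 otherwise.
- A buffer goes to 0 if it is in $V$, and to 1 otherwise.
- A gate in $V$ goes to 1. A gate outside $V$ goes to 2 if its wire input is in $V$, and to 0 otherwise.

Let $\Lambda$ consist of these maps. Let $\mathcal H$ contain $\mathtt{On}_{\mathsf w}(1)$ and all images of role facts under $\Lambda$, and identify 0 with $s$.

If a gate goes to 2, then its wire input is in $V$ and its two adjacent buffers are not, so all three go to 1. Hence the graph of $\mathcal H$ is contained in the path $0,1,2$, and $\mathcal H$ is over $\mathcal C$.

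Put $\mathtt{On}_{\mathsf w}$ and $\mathtt{On}_{\mathsf g}$ at 1, $\mathtt{On}_{\mathsf b}$ at 0, $\mathtt{In}_{\mathsf w}$ at 1 and 2, and $\mathtt{In}_{\mathsf b}$ at 0 and 1. A node $c$ of sort $\sigma$ is in $V$ exactly when $g_V(c)$ carries $\mathtt{On}_\sigma$. A gate with its wire input in $V$ goes to 1 or 2, and one with its buffer input in $V$ goes to 0 or 1. So this labelling is closed, and the query fails in $\mathcal H$.

*Mixing.* Number the sources $n+1$ and $n+2$, continuing the alternation of rails. From any node, follow inputs until a gate or source is reached, and take its number as the position of the node. Gate $i$ has position $i$, its wire input has position $i+1$, and its buffer input has position $i+2$. Every other non-source has the position of its input.

For a valuation $V$ and a node $c$ at position $i$, let $V_c$ be the part of $V$ at position $i+1$ if $c$ is a gate outside $V$, and at position $i$ otherwise. Let $c,d$ be at distance at least 3, and let $V,V'$ be valuations. The sets $V_c$ and $V'_d$ lie at distinct, non-consecutive positions, so no gate has both inputs in their union. The union is therefore a valuation. Its map agrees with $g_V$ on $c$ and with $g_{V'}$ on $d$. Thus $\Lambda$ is mixing.

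*Conclusion.* Let $\varphi$ be a negation-free rewriting over $\mathcal C$. Replace $s$ by a variable $z_0$, each atom $\mathtt{On}_{\mathsf w}(t)$ by $t=z_1\vee t=z_2$, and all other class atoms by $\mathit{false}$. Take $\delta$ from Lemma 9 and choose $n>\delta+1$.

Use the empty valuation for $s$ and the full valuation for the two sources. This shows that these three constants are $\delta$-compatible with $(0,1,1)$. Since $\varphi$ holds in $\mathcal F$, it holds in $\mathcal H$, a contradiction. ∎

### C.4 Proof of Theorem 6

Consider the ALC ontology

$$\begin{gathered}
\top\sqsubseteq\mathtt{On}\sqcup\mathtt{Off},\qquad
\mathtt{On}\sqcap\exists\mathtt{Opp}.\mathtt{On}\sqsubseteq\bot,\qquad
\mathtt{Off}\sqcap\exists\mathtt{Opp}.\mathtt{Off}\sqsubseteq\bot,\\
\exists R_1.\mathtt{On}\sqcap\dots\sqcap\exists R_4.\mathtt{On}\sqsubseteq\bot .
\end{gathered}$$

It entails $\mathtt{Goal}(s)$ exactly on the fact sets containing $s$ that are inconsistent with it.

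Take variables $q_0,\dots,q_n,p_1,\dots,p_n$ over the two-element field, with the equations

$$p_t+q_t=p_{t-1}+q_{t-2}\qquad(2\le t\le n).$$

The solutions are obtained by choosing all $q_t$ and one bit $\epsilon$ freely, and setting $p_t=q_t+q_{t-1}+\epsilon$.

For each variable $v$, create constants $(v,0)$ and $(v,1)$, joined by $\mathtt{Opp}$ in both directions. For each equation with variables $v_1,\dots,v_4$ and each assignment $a$ to them that violates it, create a constant with an $R_j$-link to $(v_j,a(v_j))$ for each $j$. Let $s=(q_0,0)$.

For $b\in\{0,1\}$, let $\mathcal F^b$ consist of these role facts, with $\mathtt{On}$ at $(p_n,b)$ and at $(v,0)$ for $v\in\{q_0,q_1,p_1,q_{n-1},q_n\}$. A model selects exactly one value for each variable and violates no equation. Conversely, every solution with the six prescribed values gives a model. These values force both $\epsilon=0$ and $\epsilon=b$. So the query fails in $\mathcal F^0$ and holds in $\mathcal F^1$.

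Give position $t$ to the constants for $p_t$, $q_t$ and equation $t$. Each position has at most 12 constants, and role facts span distance at most 2. Bags of three consecutive positions show that the pathwidth is at most 35.

Adding a solution to all values and assignments permutes the constants and preserves positions and role facts. Let $\Lambda$ be the group of these permutations. The image of a constant at position $t$ depends only on those of $p_t,q_t,p_{t-1},q_{t-2}$ that exist. Flipping both $\epsilon$ and $q_{t-1}$ changes none of them; for $t=0$, flip $\epsilon$ alone. So every image is attained by a solution with $\epsilon=0$, and for such solutions it depends only on $q_{t-2},q_{t-1},q_t$. For constants at distance at least 3, these sets of variables are disjoint. Hence $\Lambda$ is mixing.

Let $\varphi$ be a rewriting. In $\neg\varphi$, replace $\mathtt{On}$ by a disjunction of equalities with six variables, and replace $s$ by the first of them. Take $\delta$ from Lemma 9 and choose $n>\delta+2$.

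Map the three $\mathtt{On}$-constants of $\mathcal F^0$ at positions 0 and 1 by the identity. Map the other three by the solution with $\epsilon=1$ and all $q_t=0$. The images are the $\mathtt{On}$-constants of $\mathcal F^1$, and the two tuples are $\delta$-compatible. Since $\neg\varphi$ holds in $\mathcal F^0$, Lemma 9(2) shows that it holds in $\mathcal F^1$, a contradiction. ∎
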